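# Learning to Recommend from Non-Uniform Data Without Knowing the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system has to learn a low-rank preference matrix from ratings that are spread very unevenly over users and products. Chen and Bayati (2021) bounded the prediction error of weighted trace-norm regression for this task. Their bound requires a known weight matrix close to the sampling matrix. It also grows with the rank of the weighted preference matrix and with the reciprocal of the smallest sampling probability. We remove these three restrictions. We assume only that the sampling probabilities are within a factor $l$ of some unknown matrix of rank $k$. For fixed $k$ and $l$, we estimate any bounded $d\times d$ matrix of rank $r$ from $n$ noisy entries, in polynomial time, with squared prediction error $\mathrm{poly}(r,\log n)\,d/n$. The rank $r$ may grow, and the sampling matrix may have full rank and zero entries. When the sampling distribution is comparable to a mixture of $k$ product distributions, the error is $rd/n$ up to logarithmic factors, which is the minimax rate.

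**Keywords:** recommender systems, matrix completion, non-uniform sampling, high-dimensional learning

## 1 Introduction

Users of an online platform choose what they rate. One group may review a product category heavily while another almost never sees it. The chance of observing a user-product pair can therefore vary by many orders of magnitude, in a way that user activity and product popularity alone do not explain.

This is a difficulty for trace-norm regression. A penalty strong enough to suppress noise in heavily sampled regions can erase the signal in lightly sampled ones. Chen and Bayati (2021) address it by weighting the matrix inside the penalty. Let $B^*$ be the preference matrix, and let $W$ be a weight matrix whose entries are within a factor $l$ of the sampling probabilities. Their Theorem 1 gives

$$\|\widehat B-B^*\|_{L^2(\Pi)}^2\le C(\sigma^2\vee n^{*2})\,\frac{d\rho\, l^4\,\tilde r}{n\,p_{\min}}. \tag{1.1}$$

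Here $\tilde r=\operatorname{rank}(\sqrt W\circ B^*)$, $p_{\min}$ is the smallest sampling probability, $n^*$ measures spikiness, and $\rho\ge\log d$. Their normalization differs from ours by powers of $d$.

The guarantee has three limitations. First, $W$ must be supplied, and (1.1) does not cover the data-driven weights of their NU-Recommend algorithm. Second, $\tilde r$ can equal $d$ when $W$ and $B^*$ both have low rank, as it does for $W_{ij}\propto i+j$ and constant $B^*\neq0$. Third, one rarely sampled entry makes the bound vacuous.

### 1.1 Our approach and contributions

**An error bound without weights or a probability floor.** We show that it is enough for a good low-rank weight matrix to exist. Theorem 1 contains neither $\tilde r$ nor $p_{\min}$, and our estimator sees neither $W$ nor the sampling probabilities. Our hypothesis covers every $W$ for which $\tilde r$ is small uniformly over $B^*$. Indeed, constant $B^*$ gives $\tilde r=\operatorname{rank}\sqrt W$, and $\operatorname{rank}W\le(\operatorname{rank}\sqrt W)^2$.

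**A fast rate.** To our knowledge, the best earlier polynomial-time guarantee valid throughout this model is of order $\sqrt{rd/n}$. We replace $\sqrt{d/n}$ by $d/n$, up to logarithms. For example, split users and products into two hidden halves, and sample across halves at $t=\sqrt{d/n}$ times the rate within halves. Then multiply each probability by an arbitrary number in $[1/2,2]$. Bounds involving $p_{\min}$ lose a factor of at least $1/t$, whereas ours is $rd/n$ up to logarithms.

**Our algorithm.** We use the observed positions to find polynomially many submatrices on which sampling is nearly uniform, and we run trace-norm regression on each. We then combine these fits without paying for their number.

**Limitations.** Our estimator differs from that of Chen and Bayati. Our bound has higher powers of $l$ and $\log n$ than (1.1), and for general $W$ also a higher power of $r$. Earlier bounds remain sharper under nearly uniform sampling. The exponents grow with $k$, and we make no claim of practical efficiency.

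### 1.2 Other related work

Negahban and Wainwright (2012) obtain fast rates under product sampling. Klopp (2014) allows general sampling with a lower bound on the probabilities, and Liu and Weng (2024) remove her logarithmic factor. Without such a lower bound, the max-norm and the smoothed weighted trace-norm give order $\sqrt{rd/n}$, up to logarithms (Srebro and Shraibman 2005, Foygel et al. 2011). The estimator of Mai and Alquier (2015) has a fast rate under general sampling, but no polynomial-time guarantee.

Mao et al. (2021) and Chen et al. (2026) study low-rank models of missingness, with bounds that involve the smallest probability. Ledent et al. (2025) assume that the sampling and preference matrices share their singular subspaces, which we do not. Xi et al. (2024) avoid $p_{\min}$ by working on submatrices, as we do, but they assume known monotone probabilities and Gaussian factors.

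We borrow several ideas:

- Lemma 1(a) is the barycentric spanner of Awerbuch and Kleinberg (2008).
- Lemma 2 is a simple relative of semialgebraic regularity (Fox et al. 2016).
- Fitting most columns from a few random ones, and recursing on the rest, follows Chierichetti et al. (2017). Kelner et al. (2023) also pass from partial to full completion.
- Our search tree is in the spirit of the container method (Kleitman and Winston 1982).
- The use of convex relaxations against semi-random perturbations goes back to Feige and Kilian (2001), and in matrix completion to Cheng and Ge (2018).

### 1.3 Organization

Section 2 sets up the model and Section 3 states the main result. Section 4 reduces it to two propositions, which are proved in the appendices.

## 2 Model and Problem

We write $\circ$ for the entrywise product and $\|\cdot\|_\infty$ for the largest absolute entry. For nonnegative $V$, put $\|B\|_V^2=\sum V_{ij}B_{ij}^2$. Inequalities between arrays, and addition of scalars to arrays, are entrywise. We write $x\sim_K y$ for $y/K\le x\le Ky$. A *rectangle* is a set of entries of the form $I\times J$. The letter $C$ denotes absolute constants. Throughout, $n\ge d\ge2$ and $L=\lceil2\log_2n\rceil+1$.

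### 2.1 Data Generating Model

We observe $n$ i.i.d. pairs $(X_t,y_t)$ with $y_t=\langle B^*,X_t\rangle+\epsilon_t$. Here $X_t=e_ie_j^\top$ with probability $P_{ij}$, and $\Pi$ denotes the law of $X_t$. The noise satisfies $\mathbb E[e^{s\epsilon_t}\mid X_t]\le e^{s^2\sigma^2/2}$ for all real $s$.

### 2.2 General Sampling Model

**Assumption 1.** There is a nonnegative matrix $W$ of rank at most $k$, with entries summing to one, such that $P\sim_lW$.

Zero entries are allowed, so rectangular matrices are covered by padding with zeros. If $W$ is a mixture of $k$ product distributions, we say that it has nonnegative rank at most $k$. The synthetic experiments of Chen and Bayati use such a sampling matrix.

### 2.3 Low-rankness and Spikiness

**Assumption 2.** $\operatorname{rank}B^*\le r$ and $\|B^*\|_\infty\le a$.

### 2.4 Our Problem

Given the data and the numbers $k,l,r,a+\sigma$, we seek $\widehat B$ with small error $\|\widehat B-B^*\|^2_{L^2(\Pi)}=\|\widehat B-B^*\|_P^2$. In running times, we count linear and semidefinite programs as solvable in time polynomial in their size.

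## 3 The Atlas Algorithm

### 3.1 Main Result: Recovery Guarantee with Unknown Weights

**Theorem 1.** *Under Assumptions 1 and 2, there are estimators, computable in time $n^{O(k^2)}$ without knowledge of $P$ or $W$, with the following guarantees. Each holds with probability at least $1-1/n$.*

*(i) In general,*
$$\|\widehat B-B^*\|^2_{L^2(\Pi)}\le(a+\sigma)^2\,(klrL)^{Ck^2}\,\frac dn .$$

*(ii) If $W$ has nonnegative rank at most $k$, then*
$$\|\widehat B-B^*\|^2_{L^2(\Pi)}\le(a+\sigma)^2\,(klL)^{Ck}\,\frac{rd}n .$$

The exponent in the running time does not depend on $r$ or $l$. Under uniform sampling and Gaussian noise, with $n\ge rd$, the minimax risk is at least a constant times $\min(a,\sigma)^2rd/n$ (Koltchinskii et al. 2011). So for fixed $k,l$ and $a\asymp\sigma$, part (ii) is optimal up to logarithms. The same holds for part (i) when $r$ is at most polylogarithmic.

From now on we rescale so that $a+\sigma=1$.

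### 3.2 Local Estimates

The *levels* are the numbers $\delta=2^{-h}$ with integer $0\le h<L$. An entry *has level* $\delta$ if $\delta/2<W_{ij}\le\delta$. Entries with no level have $W_{ij}\le n^{-2}$, so their total weight is at most $d/n$. A rectangle is *$\delta$-light* if $W\le2k\delta$ on it.

**Definition 1.** A *patch* $(\delta,E,A)$ consists of a level, a rectangle $E$ and a matrix $A$ on $E$. For $\varepsilon\in[d/n,1]$ and $N\ge1$, a list of patches is an *$(\varepsilon,N)$-atlas* if the following hold.

- **(A1)** Every patch satisfies $\delta\sum_E(A-B^*)_{ij}^2\le\varepsilon$.
- **(A2)** In every patch, at most $\varepsilon/\delta$ entries have $W_{ij}<\delta/N$.
- **(A3)** For every level $\delta$ and every $\delta$-light rectangle, there are at most $N$ patches of level $\delta$ that cover all but $N\varepsilon/\delta$ of its entries of level $\delta$.

### 3.3 Combining the Local Estimates

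The algorithm first builds an atlas. For part (ii) it then solves the convex program

$$\widehat B\in\arg\min_{\|B\|_\infty\le1}\ \max_{(\delta,E,A)}\ \delta\sum_E(B-A)^2_{ij}. \tag{3.1}$$

For part (i) it fits a low-rank matrix through random anchor rows and columns. It checks this fit against all patches, keeps a large submatrix that passes, and recurses on the rest.

## 4 Key Steps of the Analysis

**Step 1 (From an atlas to an estimator).** This step does not involve the randomness of the data.

**Proposition 1.** *Given an $(\varepsilon,N)$-atlas, the following can be achieved in time polynomial in $n$ and the number of patches.*

*(i) A randomized procedure returns, with probability at least $1-1/(2n)$, a matrix with $\|\widehat B-B^*\|_W^2\le N^C(krL)^{Ck^2}\varepsilon$.*

*(ii) If $W$ has nonnegative rank at most $k$, then (3.1) satisfies $\|\widehat B-B^*\|_W^2\le12L^{k+1}N\varepsilon$.*

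**Step 2 (Building an atlas).**

**Proposition 2.** *Suppose $(klL)^{Ck}rd\le n$. In time $n^{O(k^2)}$ one can compute a list that, with probability at least $1-1/(2n)$, is an $(\varepsilon,N)$-atlas for known values $N\le(klL)^{Ck}$ and $\varepsilon\le(klL)^{Ck}rd/n$.*

**Step 3 (Proof of Theorem 1).** If the claimed bound exceeds one, return the zero matrix. Otherwise apply Proposition 2, then Proposition 1, and use $\|\cdot\|_P^2\le l\|\cdot\|_W^2$. ∎

The propositions rely on three elementary lemmas, proved in Appendix C. In a space of dimension at most $K$, call a vector *spanned* by a family if it is a linear combination of the family with coefficients of $\ell_1$ norm at most $K$.

**Lemma 1 (Spanning).** *Consider vectors in a space of dimension at most $K$.*

*(a) Every compact set has a "spanner": at most $K$ members of which every member is a combination with coefficients in $[-1,1]$.*

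*(b) If $z_0,\dots,z_m$ are i.i.d., then $z_0$ fails to be spanned by the others with probability at most $K/(m+1)$.*

*(c) If $0<\phi\le M$, a finite set of vectors with entries in $[0,M]$ splits into at most $(3KM/\phi)^K$ classes, within which vectors differ entrywise by at most $\phi$.*

**Lemma 2 (Covering).** *Let $\pi,\pi'$ be distributions on rows and columns, let $\delta$ be a level, and let $m\ge2$ be an integer. There are at most $m^k$ $\delta$-light rectangles that cover $\{W_{ij}\le\delta\}$, except for a set of $\pi\otimes\pi'$-measure at most $k/m$.*

**Lemma 3 (Peeling).** *Suppose a rule maps each nonempty rectangle $I\times J\subseteq R$ to a subrectangle $I'\times J'$ with $|I\setminus I'|\le|I|/2$ and $|J\setminus J'|\le|J|/(2L)$. Then the rectangle $R$ is covered by the outputs of at most $L^2$ calls to the rule.*

## 5 Conclusions

Fast rates under non-uniform sampling do not require a known weight matrix or a floor on the sampling probabilities. It suffices that the sampling matrix is comparable to some matrix of low rank. We do not know whether the bound in Theorem 1(i) can be made linear in $r$, or whether the dependence on $k$ can be made polynomial.

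## Appendix A: Proof of Proposition 1

### A.1 Patches control the total error

**Lemma 4.** *Suppose $\|\Delta\|_\infty\le H$ and $\delta\sum_E\Delta_{ij}^2\le H^2\varepsilon$ for every patch.*

*(a) The entries of level $\delta$ in a $\delta$-light rectangle contribute at most $2NH^2\varepsilon$ to $\|\Delta\|_W^2$.*

*(b) If $\operatorname{rank}\Delta\le s$, then $\|\Delta\|_W^2\le6L(4k^2s^2L)^kNH^2\varepsilon$.*

*Proof.* For (a), the $N$ patches in (A3) contribute at most $NH^2\varepsilon$, and so do the entries they miss.

For (b), assume $\|\Delta\|_W>0$ and put $\mu=W\circ\Delta\circ\Delta/\|\Delta\|_W^2$. This is a probability matrix of rank at most $K=ks^2$. Let $\pi,\pi'$ be its marginals. On their supports, the matrix $(\mu_{ij}/\sqrt{\pi_i\pi'_j})$ has operator norm at most one by Cauchy–Schwarz. Hence $\sum\mu_{ij}^2/(\pi_i\pi_j')\le K$. Another application of Cauchy–Schwarz gives
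$$\mu(F)^2\le K\,(\pi\otimes\pi')(F)\quad\text{for every set }F.$$

Apply Lemma 2 at each level with $m=4kKL$. Let $F$ consist of the entries that have a level but are not covered at that level. Then $(\pi\otimes\pi')(F)\le1/(4K)$, so $\mu(F)\le1/2$. Entries with no level contribute at most $H^2\varepsilon$. By (a),
$$\tfrac12\|\Delta\|_W^2\le H^2\varepsilon+2Lm^kNH^2\varepsilon.\qquad∎$$

*Proof of Proposition 1(ii).* Since $B^*$ is feasible in (3.1), property (A1) shows that $\Delta=\widehat B-B^*$ satisfies the hypothesis of Lemma 4 with $H=2$.

Write $W_{ij}=\sum_{s\le k}x_{is}y_{js}$ with all factors in $[0,1]$, and fix $\delta=2^{-h}$. For $(h_s)\in\{0,\dots,h\}^k$, the rectangle
$$\{i:x_{is}\le2^{-h_s}\ \forall s\}\times\{j:y_{js}\le2^{h_s+1}\delta\ \forall s\}$$
is $\delta$-light. An entry with $W_{ij}\le\delta$ lies in the rectangle obtained by taking each $h_s$ as large as row $i$ allows. Thus $L^k$ rectangles suffice at each level, and Lemma 4(a) gives $\|\Delta\|_W^2\le8L^{k+1}N\varepsilon+4\varepsilon$. ∎

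### A.2 Estimating most entries of a rectangle

For part (i), set
$$K_1=(k+1)r^2,\qquad m_1=100LK_1,$$
$$K_2=(2Lm_1+1)^{k+1}(k+1)(1+r+m_1)^2,\qquad m_2=100K_2,$$
$$\eta=\frac1{100Lm_1m_2},\quad N_0=LN\Big(\frac{5kL}\eta\Big)^k,\quad\Lambda=\frac{50LN_0}{\eta^2},\quad H=6\Lambda^6\sqrt{K_1K_2}.$$
Then $m_1m_2\le(krL)^{Ck}$ and $H\le N^6(krL)^{Ck^2}$. We may assume that all these numbers are at most $n$, since otherwise the zero matrix meets the claimed bound.

Fix a rectangle $R=I\times J$. Put $\theta=\varepsilon/|R|\in[n^{-2},1]$ and $V=W+\theta$.

**Lemma 5.** *From the atlas one can compute matrices $w>0$ and $\widetilde B$ on $R$ such that all but $\eta|R|$ entries are "clean", meaning that*
$$w_{ij}\sim_\Lambda V_{ij}\qquad\text{and}\qquad w_{ij}(\widetilde B-B^*)_{ij}^2\le\Lambda\theta .$$

*Proof.* At each level, keep selecting a patch of that level as long as it contains at least $\eta|R|/(5N_0)$ entries of $R$ not yet covered at that level. In total, at most $5LN_0/\eta=\eta\Lambda/10$ patches are selected.

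For each entry, take a selected patch of highest level containing it. If that level exceeds $\theta$, let $w_{ij}$ be the level and $\widetilde B_{ij}$ the value of the patch. In all other cases put $w_{ij}=\theta$ and $\widetilde B_{ij}=0$.

By (A1) and (A2), a selected patch has at most $|R|/\Lambda$ entries with $\delta(A-B^*)_{ij}^2>\Lambda\theta$. If $\delta>\Lambda\theta$, it also has at most $|R|/\Lambda$ entries with $W_{ij}<\delta/N$. Outside these at most $\eta|R|/5$ entries, the second condition holds and $w_{ij}\le\Lambda V_{ij}$.

It remains to check $V_{ij}\le\Lambda w_{ij}$, which is automatic if $W_{ij}\le\Lambda\theta/2$. At each level above $\Lambda\theta/2$, apply Lemma 2 with the uniform distributions on $I,J$ and $m=5kL/\eta$. Then apply (A3) to each resulting rectangle. This gives at most $N_0$ patches. An entry with $W_{ij}>\Lambda\theta/2$ lies in a selected patch of its own level, with three kinds of exception:

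- at most $\eta|R|/5$ entries missed by Lemma 2;
- at most $2N_0|R|/\Lambda\le\eta|R|/5$ entries missed by (A3);
- at most $\eta|R|/5$ entries in the $N_0$ patches that the selection left uncovered.

For every other such entry, $w_{ij}\ge\max(W_{ij},\theta)\ge V_{ij}/2$. ∎

### A.3 From most entries to most rows and columns

Draw a list $S$ of $m_1$ columns from $J$ and a list $T$ of $m_2$ rows from $I$, independently and uniformly. For $c\in T$, put $T_c=\{t\in T:w_{tS}\sim_{4\Lambda^4}w_{cS}\}$. For each $j\in J$, solve the linear program
$$g^{c,j}\in\arg\min_{g\in\mathbb R^{m_1}}\ \max_{t\in T_c}\ \sqrt{w_{tj}}\,\big|\widetilde B_{tj}-\langle g,\widetilde B_{tS}\rangle\big|. \tag{A.1}$$

For each $i\in I$, choose $c\in T$ with $w_{iS}\sim_{2\Lambda^2}w_{cS}$ and set $B_{ij}=\langle g^{c,j},\widetilde B_{iS}\rangle$. If there is no such $c$, set the row to zero. The matrix $B$ has rank at most $m_1m_2$.

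**Lemma 6.** *With probability at least $1/2$, there is a rectangle $I_0\times J_0\subseteq R$ with $|I\setminus I_0|\le|I|/6$ and $|J\setminus J_0|\le|J|/(6L)$ on which $V_{ij}(B-B^*)^2_{ij}\le H^2\theta$.*

*Proof.* Write $V_{ij}=\langle x_i,y_j\rangle$ in $\mathbb R^{k+1}$ and $B^*_{ij}=\langle u_i,v_j\rangle$ in $\mathbb R^r$. The *pattern* of row $i$ is $(\lceil\log_2V_{is}\rceil)_{s\in S}$. It is determined by at most $2Lm_1$ affine inequalities in $x_i$. By (C.1), there are at most $(2Lm_1+1)^{k+1}$ patterns. Put $f_i=(1,u_i,\widetilde B_{iS})$ and
$$z_i=e_{\mathrm{pattern}(i)}\otimes x_i\otimes f_i\otimes f_i .$$
The vectors $z_i$ are nonzero, lie in dimension at most $K_2$, and do not depend on $T$.

Let $I_0$ contain the rows $i$ for which $\{i\}\times S$ is clean and $z_i$ is spanned by $(z_t)_{t\in T}$. Let $J_0$ contain the columns $j$ for which $T\times\{j\}$ is clean and $y_j\otimes v_j\otimes v_j\in\mathbb R^{K_1}$ is spanned by the corresponding vectors of $S$.

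By Lemmas 1(b) and 5, the expected fractions of rows outside $I_0$ and of columns outside $J_0$ are at most $1/50$ and $1/(50L)$. Also, $T\times S$ is clean with probability at least $0.99$. By Markov's inequality, with probability at least $3/4$ both size bounds hold and $T\times S$ is clean. Work on this event, and fix $(i,j)\in I_0\times J_0$.

Let $T'$ consist of the rows of $T$ with the same pattern as $i$. Since $z_i$ is spanned, $T'$ is nonempty and
$$x_i\otimes f_i\otimes f_i=\sum_{t\in T'}\omega_t\,x_t\otimes f_t\otimes f_t,\qquad\sum|\omega_t|\le K_2. \tag{A.2}$$
Every $t\in T'$ has $w_{tS}\sim_{2\Lambda^2}w_{iS}$. So row $i$ is assigned some $c$, and $T'\subseteq T_c$.

We next bound the value of (A.1). Let $t_0$ maximize $V_{tj}$ over $t\in T_c$. Pair the spanning relation for column $j$ with $x_{t_0}\otimes u\otimes u$. This gives
$$V_{t_0j}\langle u,v_j\rangle^2\le K_1\max_{s\in S}V_{t_0s}\langle u,v_s\rangle^2\qquad\text{for all }u\in\mathbb R^r .$$
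By convex duality, $v_j=\sum_sg_sv_s$ for some $g$ with $\sum_s|g_s|\sqrt{V_{t_0j}/V_{t_0s}}\le\sqrt{K_1}$.

For $t\in T_c$ we have $V_{t_0s}\le16\Lambda^9w_{ts}$, and hence $\sqrt{V_{t_0s}}\,|\widetilde B_{ts}-B^*_{ts}|\le4\Lambda^5\sqrt\theta$. Since $B^*_{tj}=\langle g,B^*_{tS}\rangle$, it follows that
$$\sqrt{V_{tj}}\,|B^*_{tj}-\langle g,\widetilde B_{tS}\rangle|\le4\Lambda^5\sqrt{K_1\theta}.$$
As $T\times\{j\}$ is clean, the value of (A.1) is at most $\sqrt{\Lambda\theta}+4\Lambda^{11/2}\sqrt{K_1\theta}$. Using cleanness once more,
$$V_{tj}\big(B^*_{tj}-\langle g^{c,j},\widetilde B_{tS}\rangle\big)^2\le36\Lambda^{12}K_1\theta\qquad(t\in T_c).$$
The left side is a linear function of $x_t\otimes f_t\otimes f_t$. By (A.2), its value at row $i$ is at most $36\Lambda^{12}K_1K_2\theta=H^2\theta$. ∎

### A.4 Finding the accurate rows and columns

The sets $I_0,J_0$ are unknown, so we use the atlas to find substitutes. Look for $\alpha\in[0,1]^I$ and $\beta\in[0,1]^J$ such that:

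- $\sum\alpha_i\le|I|/6$ and $\sum\beta_j\le|J|/(6L)$;
- $\alpha_i+\beta_j\ge1$ whenever $|B_{ij}|>H+1$;
- $\delta\sum_{E\cap R}(B-A)_{ij}^2\,(1-\alpha_i-\beta_j)_+\le6NH^2\varepsilon$ for every patch.

This is a linear feasibility problem. On the event of Lemma 6, the indicators of $I\setminus I_0$ and $J\setminus J_0$ solve it. To see this, note that on $I_0\times J_0$ we have $|B-B^*|\le H$ and $\sum W_{ij}(B-B^*)^2_{ij}\le H^2\varepsilon$. By (A2),
$$\delta\sum_{E\cap(I_0\times J_0)}(B-B^*)_{ij}^2\le(N+1)H^2\varepsilon,$$
and (A1) then gives the last constraint.

Redraw $S,T$ until the problem is feasible, at most $3L$ times. Given any solution, put $I'=\{\alpha_i\le1/3\}$ and $J'=\{\beta_j\le1/3\}$. These sets have the sizes required in Lemma 3.

Let $\Delta$ equal $B-B^*$ on $I'\times J'$ and zero elsewhere. Then $\|\Delta\|_\infty\le H+2$ and $\operatorname{rank}\Delta\le m_1m_2+r$. Moreover, $\delta\sum_E\Delta_{ij}^2\le38NH^2\varepsilon$ for every patch. Lemma 4(b), with $7\sqrt NH$ in place of $H$, gives $\|\Delta\|_W^2\le N^C(krL)^{Ck^2}\varepsilon$.

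By Lemma 3, at most $L^2$ calls to this procedure cover $[d]^2$. Give each entry its value from the first call that covers it. The errors add, and the failure probability is at most $L^22^{-3L}\le1/(2n)$. This proves Proposition 1(i). ∎

## Appendix B: Proof of Proposition 2

### B.1 The search tree

Set
$$\kappa=4kl,\quad\Gamma=\kappa^{40},\quad G=\Gamma^{4k},\quad D=3G^2,\quad b=\lfloor n/(3GL)\rfloor,\quad\rho=C_0k^2L,$$
$$\varepsilon_0=C_1\Gamma^6d\rho/b,\qquad\varepsilon=C_2G^8L^4r\varepsilon_0,\qquad N=GL^2,$$
where $C_0,C_1,C_2$ are large constants. These values of $\varepsilon$ and $N$ have the claimed size.

Split the data into $3GL$ batches of size $b$. For a batch, write $\widehat P=b^{-1}\sum X_t$. For real $p>0$, let $\mathcal D_p(I)$ be the set of probability vectors on $I$ with entries at most $1/p$. It contains the uniform distribution on every subset of size at least $p$.

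A *node* is a tuple $(p,q,\gamma,I,J)$. We maintain the invariant
$$P\le\gamma/2+Z\ \text{ on }I\times J,\quad\text{for some }Z\text{ with }\|Z\|_{\rm op}\le\tfrac12\sqrt{\gamma\varepsilon_0}. \tag{B.1}$$
It implies that, whenever $\gamma p'q'\ge\varepsilon_0$,
$$\alpha^\top P\beta\le\gamma\qquad\text{for all }\alpha\in\mathcal D_{p'}(I),\ \beta\in\mathcal D_{q'}(J). \tag{B.2}$$

The roots have $\gamma=2$, $I=J=[d]$, and all $p,q\in\{1,\dots,d\}/(2L^2G^4)$. A node is processed only if $\gamma pq\ge\varepsilon_0$, $|I|\ge2p$ and $|J|\ge2q$. It will have at most $(G+1)^k\le\Gamma^{5k^2}$ children, with the same $p,q$ and with $\gamma/\Gamma$ in place of $\gamma$.

Processed nodes have $\gamma\ge n^{-2}$. So there are at most $L$ generations and at most $Ld^2(2n^2)^{5k^2}$ processed nodes. Each generation uses $2G+4$ batches of its own, and one further batch is reserved for the regressions. A node is abandoned if one of its programs is infeasible or a count exceeds the bound proved below. The running time is therefore always $n^{O(k^2)}$.

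At a node, put
$$\phi=\gamma/\Gamma^3,\qquad\lambda=\tfrac12\Gamma^{-3}\sqrt{\gamma\varepsilon_0}=\tfrac12\sqrt{C_1\gamma d\rho/b}.$$
Then $\lambda\le\frac12\phi\sqrt{p'q'}$ whenever $\gamma p'q'\ge\varepsilon_0$. Also, $\phi p$, $\phi q$ and $\gamma d$ are all at least $C_1\rho/b$.

We use Bernstein's inequality in the following form. If $\hat m$ averages $b$ i.i.d. variables in $[0,M]$ with mean $m$, and $t\ge CM\rho/b$, then
$$|\hat m-m|\le(m+t)/2\quad\text{with probability at least }1-2e^{-\rho}. \tag{B.3}$$

Each node invokes $n^{O(1)}$ concentration bounds. Each bound is applied to a fresh batch, conditionally on the earlier ones, and fails with probability at most $Cde^{-\rho}$. For large $C_0$, all of them hold with probability at least $1-1/(2n)$. We argue on this event.

Processing starts by deleting the rows and columns whose empirical sum in $I\times J$ exceeds $2\gamma d$. By (B.2) and (B.3), fewer than $p$ rows and $q$ columns are deleted. The remaining row and column sums of $P$ are at most $5\gamma d$. We keep the names $I,J$ for what remains. By Lemma 11, a second batch gives a matrix $\widehat P^0$ with
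$$\|\widehat P^0-P\|_{\rm op}\le\lambda\quad\text{on }I\times J. \tag{B.4}$$

### B.2 Learning the weights at a node

**Lemma 7.** *Restrict $W$ to $I'\times J'\subseteq I\times J$. Suppose $0<p'\le|I'|$, $0<q'\le|J'|$ and $\gamma p'q'\ge\varepsilon_0$.*

*(a) There is a vector $h\ge0$ with $\alpha^\top h\le kl\gamma$ on $\mathcal D_{p'}(I')$ and $W\beta\le h$ on $\mathcal D_{q'}(J')$. Moreover, $\mathcal D_{q'}(J')$ splits into at most $G$ "types" such that $|W(\beta-\bar\beta)|\le\phi h/(2kl\gamma)$ whenever $\beta,\bar\beta$ have the same type.*

*(b) After deleting at most $p'$ rows and $kq'$ columns, the rows of $W$ split into at most $G$ classes, within which they differ entrywise by at most $\phi$.*

*Proof.* Take a spanner $(W\beta_s)$ of $\{W\beta:\beta\in\mathcal D_{q'}(J')\}$, and put $h=\sum_sW\beta_s$. Then $W\beta\le h$, and (B.2) bounds $\alpha^\top h$. Define the types by a grid of mesh $\phi/(2kl\gamma)$ on the coefficients. This proves (a).

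For (b), delete the rows with $h_i>kl\gamma$, of which there are fewer than $p'$. Take a spanner of the remaining rows. By (a), each spanner row exceeds $kl\gamma$ on fewer than $q'$ columns. Delete those columns. All remaining entries are at most $k^2l\gamma$, and Lemma 1(c) applies. ∎

**Lemma 8.** *One can compute at most $G$ disjoint "cells" $Q\subseteq I$ and a matrix $\widehat W$ whose rows within each cell $Q$ equal a common vector $(\widehat W_{Qj})_j$, with the following property. Outside at most $Dp$ "bad" rows and $Dq$ "bad" columns, every row lies in a cell and $\widehat W_{ij}\sim_{\kappa^9}W_{ij}+\phi$.*

*Proof.* Write $W'=W+\phi$, and apply Lemma 7 to $I,J,p,q$. The algorithm keeps a list $\mathcal B\subseteq\mathcal D_q(J)$, initially empty. It repeats the following round, starting each time from all rows of $I$.

1. With a fresh batch, compute $f_i=((\widehat P\beta)_i+\phi)_{\beta\in\mathcal B}$. Discard the rows with a coordinate above $\kappa^2\gamma$. Choose a maximal set of centers among the other rows such that no two satisfy $f_i\sim_{\kappa^2}f_{i'}$. Form cells by assigning each row to a center related to it in this way. Discard the cells with fewer than $p$ rows.
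2. With another batch, put $\widehat W_{Qj}=\phi+|Q|^{-1}\sum_{i\in Q}\widehat P_{ij}$.
3. Let $\mathcal X$ be the set of nonnegative matrices $X$ on the retained rows and $J$ that satisfy $\|X\|_*\le(pq)^{-1/2}$ and whose row sums $\alpha_i$ satisfy $\sum\alpha_i=1$, $\alpha_i\le1/p$ and $X_{ij}\le\alpha_i/q$. Using two semidefinite programs, test whether
$$\langle\widehat P^0+\phi,X\rangle\sim_{\kappa^8}\langle\widehat W,X\rangle\quad\text{for all }X\in\mathcal X. \tag{B.5}$$
If so, stop. Otherwise take a violating $X$ and add its normalized nonzero rows $\beta^{(i)}=X_{i\cdot}/\alpha_i$ to $\mathcal B$.

*The cells.* By (B.3), $f_i\sim_{2l}((W'\beta)_i)_{\beta\in\mathcal B}$. A row discarded for a large coordinate must have $h_i>kl\gamma$, so there are fewer than $p$ such rows. The other rows have $(W\beta)_i\le\kappa^3\gamma$ on $\mathcal B$.

If two rows have values $(W\beta)_i$ within $\phi$ of each other for all $\beta\in\mathcal B$, then $f_i\sim_{8l^2}f_{i'}$, so they are not both centers. By Lemma 1(c), there are at most $G$ cells. Within a cell,
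$$(W'\beta)_i\sim_{\kappa^6/4}(W'\beta)_{i'}\qquad(\beta\in\mathcal B). \tag{B.6}$$
Let $\overline W$ be $W'$ with its rows averaged over each cell. By (B.3), $\widehat W\sim_{2l}\overline W$. By (B.4), $|\langle\widehat P^0-P,X\rangle|\le\phi/2$ on $\mathcal X$, and so $\langle\widehat P^0+\phi,X\rangle\sim_{2l}\langle W',X\rangle$.

*Termination.* Suppose that every normalized row $\beta^{(i)}$ of some $X\in\mathcal X$ has the same type as some $\bar\beta^{(i)}\in\mathcal B$. Let $\bar X$ have rows $\alpha_i\bar\beta^{(i)}$. Both $\alpha$ and the uniform distribution on any cell belong to $\mathcal D_p(I)$. Hence Lemma 7(a) gives
$$|\langle W',X-\bar X\rangle|\le\phi/2,\qquad|\langle\overline W,X-\bar X\rangle|\le\phi/2 .$$
Since $W',\overline W\ge\phi$, these bounds and (B.6) yield
$$\langle W',X\rangle\sim_{2}\langle W',\bar X\rangle\sim_{\kappa^6/4}\langle\overline W,\bar X\rangle\sim_{2}\langle\overline W,X\rangle .$$
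Thus $X$ satisfies (B.5). Every round that does not stop therefore adds a new type to $\mathcal B$, and there are at most $G+1$ rounds.

*From averages to entries.* At termination, apply (B.5) to uniform distributions on rectangles. On any rectangle with at least $p$ retained rows and at least $q$ columns, the averages of $W'$ and $\widehat W$ agree within a factor $\kappa^9/2$.

Make the deletions of Lemma 7(b), intersect its classes with the cells, and delete the intersections with fewer than $p$ rows. For each remaining intersection, the column average of $W'$ fails to be within a factor $\kappa^9/2$ of $\widehat W$ on fewer than $2q$ columns. Delete those columns as well. Every remaining entry of $W'$ is within a factor 2 of its column average over the intersection.

In total we have excluded at most $(2+G+G^2)p\le Dp$ rows and $(k+2G^2)q\le Dq$ columns. ∎

The algorithm does not know which rows and columns are bad. The next lemma removes their effect.

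**Lemma 9.** *On a subrectangle of $I\times J$, suppose that $P\le t$ outside $p_1$ rows and $q_1$ columns. Then one can find at most $3p_1$ rows and $3q_1$ columns outside which $P\le3t+Z$, with $\|Z\|_{\rm op}\le4\lambda$. The same holds with hypothesis $P\ge t$ and conclusion $P\ge t/3-Z$.*

*Proof.* Find $u,v\ge0$ and $Y$ with $\sum u_i\le p_1$, $\sum v_j\le q_1$, $\|Y\|_{\rm op}\le\lambda$, and
$$(1-u_i-v_j)\widehat P^0_{ij}\le t+Y_{ij}.$$
In the second case, require instead $\widehat P^0_{ij}\ge(1-u_i-v_j)t+Y_{ij}$.

These semidefinite programs are feasible. Take $u,v$ to be the indicators of the exceptional sets, and let $Y$ equal $\widehat P^0-P$ outside those rows and columns and zero on them. Given any solution, delete the rows with $u_i>1/3$ and the columns with $v_j>1/3$, and use (B.4). ∎

### B.3 Children

Put $\tau=\Gamma\phi$. For each set $\mathcal T$ of at most $k$ cells, let
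$$J_{\mathcal T}=\{j\in J:\widehat W_{Qj}\le\kappa^{10}\tau\text{ for all }Q\in\mathcal T\}.$$
Let $I_{\mathcal T}$ be the union of the cells $Q$ for which $\widehat W_{Qj}\le\kappa^{29}\tau$ on all but at most $Dq$ columns of $J_{\mathcal T}$.

By Lemma 8, outside $Dp$ rows and $(G+1)Dq$ columns of $I_{\mathcal T}\times J_{\mathcal T}$, we have $P\le l\kappa^{38}\tau\le\gamma/(6\Gamma)$. Apply the first case of Lemma 9 with $t=\gamma/(6\Gamma)$, and make the resulting rectangle a child. Since $4\lambda\le\frac12\sqrt{\gamma\varepsilon_0/\Gamma}$, the child satisfies (B.1).

**Lemma 10.** *If $W\le\tau$ on $I_0\times J_0\subseteq I\times J$, then some child contains all but $4Dp$ rows of $I_0$ and all but $(3G+4)Dq$ columns of $J_0$.*

*Proof.* Call a row or column good if it is not bad. Take a spanner of the good rows of $W$ in $I_0$, and let $\mathcal T$ consist of their cells. By Lemma 8, every good column of $J_0$ lies in $J_{\mathcal T}$.

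On any good column $j\in J_{\mathcal T}$, the spanner rows are at most $\kappa^{19}\tau$. So every good row $i\in I_0$ has $W_{ij}\le k\kappa^{19}\tau$ and $\widehat W_{ij}\le\kappa^{29}\tau$. Hence $i\in I_{\mathcal T}$. Adding the deletions made by Lemma 9 gives the stated counts. ∎

### B.4 Patches

For each cell $Q$, consider $Q\times\{j:\widehat W_{Qj}\ge\kappa^{12}\phi\}$. Outside the bad rows and columns, $P\ge(\kappa^3-1)\phi/l\ge3\kappa^2\phi$ on this rectangle. The second case of Lemma 9 gives a rectangle $E$ on which
$$P\ge\kappa^2\phi-Z,\qquad\|Z\|_{\rm op}\le4\lambda. \tag{B.7}$$
Using the reserved batch, compute the matrix on $E$ given by
$$A\in\arg\min_{\|A\|_\infty\le1}\ \frac1b\sum_{t:\,X_t\text{ falls in }E}(y_t-\langle A,X_t\rangle)^2+\lambda\|A\|_* .$$
Output $(\delta,E,A)$ for every level with $\tau/(2k)<\delta\le\gamma$.

**Proof of (A2).** We claim that the number $m_E$ of entries of $E$ with $W_{ij}<\phi$ satisfies
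$$m_E\le16G^2L^3\varepsilon_0/\gamma. \tag{B.8}$$
Apply Lemma 3 to $E$ with the following rule on $I'\times J'$. If $\gamma|I'||J'|<16G^2L\varepsilon_0$, return the whole rectangle. Otherwise put $p'=|I'|/(4G)$ and $q'=|J'|/(4GL)$, so that $\gamma p'q'\ge\varepsilon_0$.

By (B.7), $W$ has average at least $(\kappa^2-2)\phi/l\ge2\phi$ on every subrectangle with at least $p'$ rows and $q'$ columns. Apply Lemma 7(b) and delete the classes with fewer than $p'$ rows. Each remaining class has fewer than $q'$ columns with average below $2\phi$. Delete these too, and return what is left.

We have deleted at most $(G+1)p'\le|I'|/2$ rows and $(G+k)q'\le|J'|/(2L)$ columns, and $W\ge\phi$ on the output. So only outputs of the first kind contribute to $m_E$, which proves (B.8). Since $\delta\le\gamma$ and $\delta/N\le\phi$, (A2) follows.

**Proof of (A1).** This is the usual trace-norm analysis, combined with (B.8). All matrices in this paragraph are restricted to $E$. Write $\Delta=A-B^*$ and $\|\Delta\|_b^2=b^{-1}\sum\langle\Delta,X_t\rangle^2$.

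By Lemma 11, $\lambda\ge3\|b^{-1}\sum\epsilon_tX_t\|_{\rm op}$. Under this condition, comparing the objective at $A$ and at $B^*$ gives the deterministic inequalities
$$\|\Delta\|_b^2\le\tfrac53\lambda\sqrt{2r}\,\|\Delta\|_F,\qquad\|\Delta\|_*\le\sqrt{72r}\,\|\Delta\|_F \tag{B.9}$$
(Klopp 2014; see also Chen and Bayati 2021, Appendix A).

For a large constant $C'$, put $\Psi(M)=\|M\|_P^2+C'\lambda\|M\|_*+C'\rho/b$, and let
$$Z_s=\sup\{\|M\|_P^2-\|M\|_b^2:\ \|M\|_\infty\le2,\ \Psi(M)\le s\}.$$
Symmetrization, contraction and Lemma 11 with Rademacher multipliers give $\mathbb EZ_s\le Cs/C'$. The summands lie in $[0,4]$ and have variance at most $4s$. By Bousquet (2002), with probability at least $1-e^{-x}$,
$$Z_s\le2\mathbb EZ_s+\sqrt{8sx/b}+Cx/b .$$
For $x=bs/C'$ the right side is at most $s/4$. Take a union bound over $s=2^jC'\rho/b$, $j\ge0$. With probability at least $1-2e^{-\rho}$, we get $\|M\|_P^2-\|M\|_b^2\le\Psi(M)/2$ whenever $\|M\|_\infty\le2$.

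Together with (B.9), this gives
$$\frac\phi l\big(\|\Delta\|_F^2-4m_E\big)\le\|\Delta\|_P^2\le C\lambda\sqrt r\,\|\Delta\|_F+C\rho/b .$$
Since $\lambda^2/\phi^2=\varepsilon_0/(4\gamma)$, we conclude that $\delta\|\Delta\|_F^2\le C(l^2r+G^2L^3)\varepsilon_0\le\varepsilon$.

**Proof of (A3).** Apply Lemma 3 to a $\delta$-light rectangle, with the following rule on $I_0\times J_0$. If $\delta|I_0||J_0|<\varepsilon$, return the whole rectangle and count its entries as missed.

Otherwise start at the root with $p=|I_0|/(2L^2G^4)$ and $q=|J_0|/(2L^2G^4)$. While $2k\delta\le\tau$, move to the child that Lemma 10 provides for the surviving part of $I_0\times J_0$. Each node loses at most $G^4p$ rows and $G^4q$ columns, including its initial deletions. Every visited node has $\gamma\ge\delta$ and retains at least half of $I_0$ and of $J_0$. It is therefore processed.

At the last node, $\tau/(2k)<\delta\le\gamma$, so that node outputs patches of level $\delta$. Remove its bad rows and columns, and all those deleted in forming its at most $G$ patch rectangles. The loss at this node is again at most $G^4p$ rows and $G^4q$ columns. Return what survives. In total, a fraction of at most $1/(2L)$ of the rows and of the columns has been lost.

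A surviving entry of level $\delta$ has $W_{ij}>\tau/(4k)\ge\kappa^{39}\phi$, and hence $\widehat W_{ij}\ge\kappa^{12}\phi$. It therefore lies in one of these patches. Summing over the $L^2$ calls gives at most $GL^2=N$ patches and at most $L^2\varepsilon/\delta$ missed entries. ∎

## Appendix C: Auxiliary Proofs

We use the following standard consequence of Sauer's lemma. For affine functions $f_1,\dots,f_m$ on $\mathbb R^K$,
$$\#\{(\mathbb 1\{f_s(x)\le0\})_{s\le m}:x\in\mathbb R^K\}\le(m+1)^K. \tag{C.1}$$

*Proof of Lemma 1.* For (a), choose from the set a basis of its span with maximal absolute determinant, and apply Cramer's rule. For (b), part (a) shows that at most $K$ of the $m+1$ vectors fail to be spanned by the others, and the vectors are exchangeable. For (c), place a grid of mesh $\phi/(KM)$ on the coefficients in (a). ∎

*Proof of Lemma 2.* Write $W_{ij}=\langle x_i,y_j\rangle$ in $\mathbb R^k$, and draw $j_1,\dots,j_{m-1}$ independently from $\pi'$. Put $S_i=\{s:W_{ij_s}\le\delta\}$. By (C.1), there are at most $m^k$ distinct sets $S_i$. For each such set $S$, the rectangle
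$$\{i:S_i=S\}\times\{j:y_j\text{ is spanned by }(y_{j_s})_{s\in S}\}$$
has entries at most $k\delta$.

For fixed $i$, apply Lemma 1(b) to the vectors $y_j\mathbb 1\{W_{ij}\le\delta\}$ with $j\sim\pi'$. The probability that $W_{ij}\le\delta$ and $(i,j)$ is uncovered is at most $k/m$. Average over $i\sim\pi$, and fix a draw that does at least as well as the average. ∎

*Proof of Lemma 3.* Keep the column set $J$ fixed, and call the rule repeatedly on the rows that no output has yet included. Since $2^L>d$, all rows are included after at most $L$ calls. At least half of $J$ belongs to every one of these outputs, and those columns are fully covered. Repeat on the other columns, at most $L$ times. ∎

**Lemma 11.** *Restrict all matrices to a fixed rectangle on which the row and column sums of $P$ are at most $\nu$, where $\nu\ge\rho/b$ and $\rho\ge\log(2d)$. Let $(X_t,\xi_t)_{t\le b}$ be i.i.d. with $\mathbb E[\xi_t^2e^{|\xi_t|}\mid X_t]\le C$. Then*
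$$\Big\|\frac1b\sum_t\xi_tX_t-\mathbb E\,\xi_1X_1\Big\|_{\rm op}\le C\sqrt{\nu\rho/b},$$
*both in expectation and with probability at least $1-2de^{-\rho}$.*

The hypothesis holds for $\xi_t=1$, for $\xi_t=\epsilon_t$, and for Rademacher signs.

*Proof.* Let $Y_t$ be the symmetric dilation of $\xi_tX_t$. From $e^x\le1+x+x^2e^{|x|}$ we obtain, in the semidefinite order,
$$\log\mathbb Ee^{sY_1}\preceq s\,\mathbb EY_1+Cs^2\nu\,\mathrm{Id}\qquad(0\le s\le1).$$
For fixed symmetric $M$, iterating Corollary 3.3 of Tropp (2012) gives
$$\mathbb E\operatorname{tr}\exp\Big(M+s\sum_tY_t\Big)\le\operatorname{tr}\exp\big(M+b\log\mathbb Ee^{sY_1}\big).$$
With $M=-sb\,\mathbb EY_1$, the right side is at most $2d\,e^{Cbs^2\nu}$. Take $s=\sqrt{\rho/(b\nu)}$. Markov's inequality gives the tail bound, and Jensen's inequality gives the bound in expectation. ∎
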